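# When Online Learning Is Minimax Optimal: Tracking a Perceptron Whose Drift Reacts to the Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drifting perceptron labels a stream of Gaussian inputs through a channel with finitely many outputs. In the limit of large dimension, the variational method gives an online rule with stationary error $e_*$. We ask whether a student with unlimited memory and computing power can guarantee less. The teacher may see the past examples and the student. Its step has an unbiased part of strength $D$, spread over many directions, and a directed part of speed at most $V$. If the channel is log-concave and $V\le D\tan(\pi e_*)$, we prove that $e_*$ is the exact minimax error over all students. For the noiseless perceptron under unbiased drift this error is about $0.45\,D^{1/3}$ at small $D$. The proof constructs a teacher whose steps keep the posterior exactly Gaussian, so that stored examples are of no use. If the inequality fails, or if Boolean labels are flipped at a constant positive rate, a student that stores recent examples does strictly better than $e_*$ against every teacher in the class. The minimax error in that region is left open.

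## I. Introduction

An online student uses each example once and then discards it. When the concept is fixed, the price of this economy is known. For the noiseless perceptron with $\alpha N$ examples in dimension $N$, the best modulated Hebbian rule has error about $0.88/\alpha$ [1,2], while the Bayes student reaches $0.44/\alpha$ [3,4]. Storing mini-batches recovers part of the difference [5].

When the concept drifts, old examples lose their value, and one may suspect that the price disappears. Biehl and Schwarze [6] introduced two models, a teacher that performs a random walk and a teacher that moves away from the student. Vicente, Kinouchi and Caticha [7], building on [1], found the best online rule for both. The question they began with was broader: what is the best possible use of the information in the examples? To make it tractable they restricted the student to modulated Hebbian updates, and their bounds apply only within that family.

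Computational learning theory treats arbitrary students, but it determines tracking errors only up to constant or logarithmic factors [8–10]. Memory lower bounds justify online rates up to constants, for fixed concepts and students with limited storage [11]. Neither kind of result can tell whether the variational error is the true limit.

Here we remove every restriction on the student. We keep the thermodynamic limit (TL), Gaussian inputs and moment conditions on the drift like those of [7]. The teacher may react to what it has seen, as the fleeing teacher of [6,7] already does. We obtain an exact criterion, for the usual Boolean noise models, that decides whether the variational rule is minimax in the stationary regime.

The criterion has a simple origin. Each example narrows the posterior along its own input direction, and this narrowing is what a student with memory can exploit. If the channel is log-concave, the teacher can undo it with a mean-zero step along that direction. The cost of the repair equals the variance that the example removed. At the stationary point of the variational equations, an unbiased teacher can always afford it.

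Dynamics chosen to preserve a conjugate posterior are familiar in Bayesian forecasting [12]. The one-dimensional fact we use is a form of Hargé's convex-order inequality [13], proved by a known martingale argument [14]. To our knowledge, their use to build a least favorable teacher is new, as are the minimax theorem and its converse.

Section II defines the problem and states the results. Section III derives the macroscopic dynamics against a reactive teacher. Section IV constructs the least favorable teacher, and Section V the student that profits from old examples. Section VI treats random and deterministic drift for the Boolean perceptron. Conclusions are in Section VII.

## II. The tracking problem

### A. Preliminary definitions

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_p$ for their $L^p$ norms.

The inputs $\mathbf S^0,\mathbf S^1,\dots$ are independent standard Gaussian vectors in $\mathbb R^N$. At time $\mu$ the teacher is $\mathbf B^\mu$ and its field is $y^\mu=\mathbf S^\mu\cdot\mathbf B^\mu$. The label $\sigma^\mu$ takes the value $\sigma$ in a finite set with probability $\ell_\sigma(y^\mu)$. The functions $\ell_\sigma$ form the *channel*, and we omit labels that never occur. For the noiseless perceptron, $\ell_\pm(y)=1\{\pm y>0\}$.

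A *student* is any rule that maps the examples before time $\mu$, together with a random seed independent of $\mathbf B^0$, to a classifier. Its error $e_G(\alpha)$ is the probability that, at time $\mu=\lfloor\alpha N\rfloor$, this classifier disagrees with $\operatorname{sign}(\mathbf S\cdot\mathbf B^\mu)$ on a fresh input. If the classifier is a perceptron, $e_G$ is its mean angle with $\mathbf B^\mu$, divided by $\pi$. The stationary error is
$$e_G^\infty=\limsup_{\alpha\to\infty}\ \limsup_{N\to\infty}\ e_G(\alpha).$$

Fix $D,V\ge0$ with $D+V>0$. The teacher evolves as
$$\mathbf B^{\mu+1}=\Big(1-\frac DN\Big)\mathbf B^\mu+\frac1N\mathbf u^\mu+\boldsymbol\eta^\mu. \tag{1}$$
Let $\mathcal F^\mu$ contain everything that happens before $\mathbf S^\mu$ is drawn, including $\mathbf B^\mu$ and the seed. Let $\mathcal G^\mu$ contain in addition $\mathbf S^\mu,\sigma^\mu$ and $\mathbf u^\mu$. A teacher, given for each large $N$, is *admissible* against a student if two conditions hold.

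**(T1)** The random part is unbiased and spread over many directions. For some constant $K$,
$$\mathbb E[\boldsymbol\eta^\mu\mid\mathcal G^\mu]=0,\qquad \mathbb E[\boldsymbol\eta^\mu\boldsymbol\eta^{\mu\top}\mid\mathcal F^\mu]\preceq KN^{-2}I,\qquad \mathbb E|\boldsymbol\eta^\mu|^4\le KN^{-2}.$$

**(T2)** In the TL the teacher stays on the unit sphere, and $\mathbf u^\mu$ is a tangent velocity of length at most $V$. For every $\alpha$,
$$\max_{\mu\le\alpha N}\Big\|\,\big||\mathbf B^\mu|-1\big|+|\mathbf u^\mu\cdot\mathbf B^\mu|+(|\mathbf u^\mu|-V)_+\Big\|_4\to0.$$

Taking the expected square of (1) and summing over an interval $I\subset[0,\alpha N]$ gives
$$\sum_{\mu\in I}\mathbb E|\boldsymbol\eta^\mu|^2=2D\,|I|/N+o(1). \tag{2}$$
Thus $2D/N$ is the mean square random step, as in [7]. The random drift of [7] has $V=0$. Its deterministic drift of amplitude $D'$ has $D=0$ and $V=\sqrt{2D'}$.

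The *minimax error* is the infimum over students of the supremum of $e_G^\infty$ over admissible teachers. The student may know $D$, $V$ and the channel.

### B. The variational student

Let $\langle\cdot\rangle_\rho$ denote the average over standard Gaussian fields $x,y$ with correlation $\rho$ and a label drawn from $\ell_\sigma(y)$. With $\xi$ standard Gaussian, put $L_\sigma(v,\omega)=\mathbb E\,\ell_\sigma(\omega+\sqrt v\,\xi)$. For $0<r<1$ define
$$F_r(\sigma,x)=\frac1r\langle y-rx\mid\sigma,x\rangle_r,\qquad R(r)=r^2\langle F_r^2\rangle_r. \tag{3}$$
For Boolean labels, $\sigma F_r$ is the optimal modulation function of [1,7]. The quantity $R(r)\le1-r^2$ is the mean variance that one label removes from the teacher's field.

The conditional law of $(y-rx)/\sqrt{1-r^2}$ has density at most $1/L_\sigma(1-r^2,rx)$ with respect to the standard Gaussian. Its mean is therefore at most $\sqrt{2\ln(1/L_\sigma)}$ in absolute value. For $r$ bounded away from $1$ we have $L_\sigma\ge ce^{-Cx^2}$, and so
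$$|rF_r(\sigma,x)|\le C(1+|x|). \tag{4}$$
Both $rF_r$ and $R$ extend continuously to $r=0$. Throughout we assume $R(0)>0$, which says that the label carries information about the mean of the field.

Let $\rho_*$ be the smallest root in $(0,1)$ of
$$R(\rho)=2D\rho^2+2V\rho\sqrt{1-\rho^2}, \tag{5}$$
and set $e_*=\pi^{-1}\arccos\rho_*$. A root exists because the left side is larger at $\rho=0$ and smaller near $\rho=1$. Equation (5) is the stationary condition of [7], with both kinds of drift present.

Define
$$f(\rho,r)=\langle F_r\,(y-\rho x)\rangle_\rho-\frac\rho2\langle F_r^2\rangle_\rho-D\rho-V\sqrt{1-\rho^2}. \tag{6}$$
By (3), $2rf(r,r)$ is the left side of (5) minus the right side, at $\rho=r$. Hence $f(r,r)>0$ for $r<\rho_*$. As $r\to0$, uniformly for $0\le\rho\le r$,
$$rf(\rho,r)=\Big(1-\frac{\rho}{2r}\Big)R(0)+o(1).$$
We can therefore fix $r_0\in(0,\rho_*)$ with $f(\rho,r_0)>0$ on $[0,r_0]$. Let $\bar\rho(\alpha)$ be the solution of
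$$\frac{d\bar\rho}{d\alpha}=f\big(\bar\rho,\max(\bar\rho,r_0)\big),\qquad\bar\rho(0)=0,$$
that increases to $\rho_*$, and put $r(\alpha)=\max(\bar\rho(\alpha),r_0)$.

The *variational student* starts from a uniformly random unit vector and updates by
$$\mathbf J^{\mu+1}=\frac{\mathbf J^\mu+F_\mu\mathbf S^\mu/N}{|\mathbf J^\mu+F_\mu\mathbf S^\mu/N|},\qquad F_\mu=F_{r(\mu/N)}(\sigma^\mu,x^\mu),\qquad x^\mu=\mathbf S^\mu\cdot\mathbf J^\mu. \tag{7}$$
It stores one vector and does not need to know its actual overlap with the teacher.

### C. Results

**Theorem 1.** *Consider a channel with finitely many labels and $R(0)>0$, and let $D+V>0$.*

**(a)** *The variational student has $e_G^\infty\le e_*$ against every admissible teacher.*

**(b)** *Suppose that every $\ell_\sigma$ is log-concave and that*
$$V\le D\tan(\pi e_*). \tag{8}$$
*Then there is one admissible teacher against which every student has $\liminf_{N\to\infty}e_G(\alpha)\ge e_*$ for all $\alpha$. The minimax error is therefore exactly $e_*$.*

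**(c)** *Suppose that (8) fails, or that $\omega\mapsto L_\sigma(1-\rho_*^2,\omega)$ is not log-concave for some $\sigma$. Then there are a constant $c>0$ and a student, storing fewer than $N$ recent examples, such that $e_G^\infty\le e_*-c$ against every admissible teacher.*

By (5), condition (8) is equivalent to $R(\rho_*)\le2D$. It always holds when $V=0$ and never holds when $D=0$.

**Corollary 2.** *Let Boolean labels be produced by the sign of the field, possibly after adding Gaussian or logistic noise, and then be flipped with probability $\chi\in[0,1/2)$. The minimax error equals $e_*$ if and only if $\chi=0$ and (8) holds.*

## III. Macroscopic dynamics against a reactive teacher

The reduction to an equation for the overlap is standard [6,7,15]. We check that it survives when the drift depends on the examples. Put $\rho^\mu=\mathbf B^\mu\cdot\mathbf J^\mu$.

**Proposition 3.** *For every admissible teacher, every $\alpha_1$ and every $\delta>0$, with probability tending to one,*
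$$\rho^\mu\ge\bar\rho(\mu/N)-\delta,\qquad|\rho^\mu-\rho^\nu|\le C|\mu-\nu|/N+\delta\qquad(\mu,\nu\le\alpha_1N).$$
*The constant $C$ depends only on $D$, $V$ and the channel.*

*Proof.* Given $\mathcal F^\mu$, the field $x^\mu$ is standard Gaussian, so by (4) all conditional moments of $F_\mu$ are bounded. Expanding the normalization in (7) gives
$$\mathbf J^{\mu+1}=\mathbf J^\mu+\frac1N\big(F_\mu\mathbf S^\mu-\Omega_\mu\mathbf J^\mu\big)+\boldsymbol\vartheta^\mu,\qquad\Omega_\mu=F_\mu x^\mu+\tfrac12F_\mu^2, \tag{9}$$
with $\|\boldsymbol\vartheta^\mu\|_p=O(N^{-3/2})$ for every $p$. Combining this with (1),
$$\rho^{\mu+1}-\rho^\mu=\frac1N\big(F_\mu y^\mu-\Omega_\mu\rho^\mu-D\rho^\mu+\mathbf u^\mu\cdot\mathbf J^\mu\big)+\boldsymbol\eta^\mu\cdot\mathbf J^{\mu+1}+O(N^{-3/2}),$$
where the remainder is measured in $L^1$.

The vector $\mathbf J^{\mu+1}$ is $\mathcal G^\mu$-measurable, so $\boldsymbol\eta^\mu\cdot\mathbf J^{\mu+1}$ is a martingale difference. By (T1) its second moment is at most
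$$2KN^{-2}+2\,\mathbb E\big[|\boldsymbol\eta^\mu|^2\,|\mathbf J^{\mu+1}-\mathbf J^\mu|^2\big]=O(N^{-2}).$$
The same bound holds for the deviation of $(F_\mu y^\mu-\Omega_\mu\rho^\mu)/N$ from its mean given $\mathcal F^\mu$. By Doob's inequality, the partial sums of both terms tend to zero uniformly.

The mean of $F_\mu y^\mu-\Omega_\mu\rho^\mu$ given $\mathcal F^\mu$ is a Gaussian integral. It is bounded by $C(1+|\mathbf B^\mu|)$ and is continuous in $(\rho^\mu,|\mathbf B^\mu|)$ for $\mathbf B^\mu\ne0$. At $|\mathbf B^\mu|=1$ it equals the first two terms of (6). For the directed part, dropping the index $\mu$,
$$\mathbf u\cdot\mathbf J=\mathbf u\cdot(\mathbf J-\rho\mathbf B)+\rho\,\mathbf u\cdot\mathbf B,\qquad|\mathbf J-\rho\mathbf B|^2=1-\rho^2+\rho^2(|\mathbf B|^2-1).$$
By (T2), $|\mathbf u\cdot\mathbf J|\le V\sqrt{(1-\rho^2)_+}$ up to an error that vanishes in $L^1$.

The paths $\alpha\mapsto\rho^{\lfloor\alpha N\rfloor}$ are thus uniformly close to $C$-Lipschitz functions. Every subsequential limit in law takes values in $[-1,1]$, starts at $0$, and satisfies $d\rho/d\alpha\ge f(\rho,r(\alpha))$ almost everywhere. The function $f$ is locally Lipschitz in $\rho\in(-1,1)$, and $\bar\rho$ solves the corresponding equality. The comparison principle gives $\rho\ge\bar\rho$. ∎

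Since $\bar\rho(\alpha)\to\rho_*$ and $|\mathbf B^\mu|\to1$, Theorem 1(a) follows.

## IV. A teacher that makes memory useless

In this section and the next we write $r=\rho_*$, $v=1-r^2$ and $R=R(\rho_*)$.

### A. Restoring a Gaussian with an unbiased step

We use Caffarelli's contraction theorem [16] in one dimension. It states that if $P$ has density proportional to $\ell(y)e^{-(y-\omega)^2/2w}$ with $\ell$ log-concave, then the increasing map $T$ carrying the standard Gaussian to $P$ is $\sqrt w$-Lipschitz.

**Lemma 4** (cf. [13,14]). *Let $P$ be such a law, with mean $\bar y$. There is a random pair $(y,s)$ with $y\sim P$ and $0\le s\le\sqrt w$ such that $y+s\xi\sim\mathcal N(\bar y,w)$, where $\xi$ is an independent standard Gaussian.*

*Proof.* Let $\beta$ be a Brownian motion and $y=T(\beta_1)$. The Clark–Ocone formula gives
$$y-\bar y=\int_0^1g_t\,d\beta_t,\qquad g_t=\mathbb E[T'(\beta_1)\mid\beta_t]\in[0,\sqrt w].$$
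Set $s^2=w-\int_0^1g_t^2\,dt$. For real $\tau$,
$$\mathbb E\,e^{i\tau(y+s\xi-\bar y)}=e^{-\tau^2w/2}\;\mathbb E\exp\Big(i\tau\int_0^1g_t\,d\beta_t+\frac{\tau^2}2\int_0^1g_t^2\,dt\Big)=e^{-\tau^2w/2},$$
because the exponential is the terminal value of a bounded martingale started at $1$. ∎

A teacher that knows $y$ can sample $s$ by running a Brownian bridge to $T^{-1}(y)$. This construction is measurable in $\omega$ and $w$.

### B. The construction

Assume the hypotheses of Theorem 1(b), and put
$$a=D-\frac{Vr}{\sqrt v},\qquad b=\frac V{r\sqrt v}.$$
Condition (8) says exactly that $a\ge0$. Equation (5) gives
$$2(a+b)r^2=R,\qquad R+2av=2D. \tag{10}$$

Draw $\mathbf m^0$ uniformly from the sphere of radius $r$, and draw $\mathbf B^0\sim\mathcal N(\mathbf m^0,vI/N)$. We reveal $\mathbf m^0$ to the student, which can only help it. Let $\mathcal D^\mu$ be generated by $\mathbf m^0$, the seed and all examples before time $\mu$. The teacher will maintain the following property exactly, for every $N>a+b$:
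$$\text{given }\mathcal D^\mu,\qquad\mathbf B^\mu\sim\mathcal N(\mathbf m^\mu,vI/N). \tag{11}$$

Suppose that (11) holds at time $\mu$, and drop that index. Given $\mathcal D$ and $\mathbf S$, the field $y$ is Gaussian with mean $\omega=\mathbf S\cdot\mathbf m$ and variance $w=v|\mathbf S|^2/N$. It is independent of the component of $\mathbf B$ orthogonal to $\mathbf S$. Observing $\sigma$ leaves the law of that component unchanged. It turns the law of $y$ into a law $P$ as in Lemma 4, with $\ell=\ell_\sigma$ and some mean $\bar y$.

The teacher samples $s$ and $\xi$ as in the lemma and sets
$$\boldsymbol\eta_1=s\xi\,\frac{\mathbf S}{|\mathbf S|^2},\qquad\mathbf m^+=\mathbf m+(\bar y-\omega)\frac{\mathbf S}{|\mathbf S|^2}.$$
By the lemma, $\mathbf B+\boldsymbol\eta_1\sim\mathcal N(\mathbf m^+,vI/N)$ given $\mathcal D^{\mu+1}$. The new teacher is
$$\mathbf B^{\mu+1}=\Big(1-\frac aN\Big)(\mathbf B+\boldsymbol\eta_1)-\frac bN\mathbf m^++\boldsymbol\eta_2,$$
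where $\boldsymbol\eta_2$ is an independent centered Gaussian vector with covariance $\frac vN\big[1-(1-a/N)^2\big]I$. This is where $a\ge0$ is needed. Property (11) now holds at time $\mu+1$, with
$$\mathbf m^{\mu+1}=\Big(1-\frac{a+b}N\Big)\mathbf m^+. \tag{12}$$
The step has the form (1), with
$$\mathbf u=b\,(r^2\mathbf B-\mathbf m^+),\qquad\boldsymbol\eta=(1-a/N)\boldsymbol\eta_1+\boldsymbol\eta_2.$$

### C. Admissibility and the lower bound

Given $\mathcal G^\mu$, the step $\boldsymbol\eta$ is symmetric. Since $s^2\le w$, we have $|\boldsymbol\eta_1|^2\le v\xi^2/N$. Also, for every $\mathcal F^\mu$-measurable unit vector $\mathbf e$,
$$\mathbb E[(\mathbf e\cdot\boldsymbol\eta_1)^2\mid\mathcal F^\mu]\le\frac vN\,\mathbb E\Big[\frac{(\mathbf e\cdot\mathbf S)^2}{|\mathbf S|^2}\Bigm|\mathcal F^\mu\Big]=\frac v{N^2}.$$
The covariance of $\boldsymbol\eta_2$ is at most $2avN^{-2}I$. This proves (T1).

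For (T2) we follow $Q^\mu=|\mathbf m^\mu|^2$. Given $\mathcal D^\mu$ and $\mathbf S$, the variable $\bar y-\omega$ is a conditional expectation of the centered Gaussian $y-\omega$. It therefore has mean zero and $p$-th absolute moment at most $C_pw^{p/2}$. So $\mathbf m^+-\mathbf m$ is a martingale difference of size $O(N^{-1/2})$ in every $L^p$. By Burkholder's inequality, all moments of $|\mathbf m^\mu|$ stay bounded for $\mu\le\alpha N$.

Write the conditional second moment of $\bar y-\omega$ as $w\Psi(w,\omega)$, where $\Psi$ is continuous with values in $[0,1]$. Given $\mathcal D^\mu$, we have $\omega\sim\mathcal N(0,Q^\mu)$, and $w\to v$ in probability. Hence (12) gives, uniformly for $Q^\mu\in[r^2/2,2]$,
$$\mathbb E[Q^{\mu+1}-Q^\mu\mid\mathcal D^\mu]=\frac1N\Big(\Gamma(Q^\mu)-2(a+b)Q^\mu+o(1)\Big),\qquad\Gamma(Q)=v\,\mathbb E\,\Psi(v,\sqrt Q\,\xi).$$
On the same range the increment has conditional second moment $O(N^{-2})$.

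The function $\Gamma$ is smooth for $Q>0$, and $\Gamma(r^2)=R$. By (10), the initial value $Q^0=r^2$ is a zero of the limiting vector field. Apply Doob's inequality and Gronwall's lemma up to the exit time from $[r^2/2,2]$. They give $\max_{\mu\le\alpha N}|Q^\mu-r^2|\to0$ in probability.

Together with (11) and the moment bounds, this yields
$$|\mathbf m^\mu|^2\to r^2,\qquad\mathbf B^\mu\cdot\mathbf m^\mu\to r^2,\qquad|\mathbf B^\mu|^2\to1,$$
in every $L^p$ and uniformly for $\mu\le\alpha N$. It follows that $\mathbf u\cdot\mathbf B\to0$ and $|\mathbf u|^2\to b^2r^2v=V^2$. This proves (T2).

Finally, by (11), the field of a test input $\mathbf S$ is conditionally Gaussian with mean $\mathbf S\cdot\mathbf m^\mu$. No function of the past examples and of $\mathbf S$ predicts its sign better than $\operatorname{sign}(\mathbf S\cdot\mathbf m^\mu)$. The cosine of the angle between $\mathbf m^\mu$ and $\mathbf B^\mu$ tends to $r$, so the error of this classifier tends to $e_*$. Theorem 1(b) is proved. ∎

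This teacher also has the moments assumed for random drift in [7]. The law of total variance gives $\mathbb E|\boldsymbol\eta_1|^2=\mathbb E|\mathbf m^+-\mathbf m|^2=(R+o(1))/N$, and $\mathbb E|\boldsymbol\eta_2|^2=(2av+o(1))/N$. By (10) and rotation invariance,
$$\mathbb E\,\eta_i^\mu\eta_j^\nu=(2D+o(1))N^{-2}\delta_{ij}\delta_{\mu\nu}.$$
Its random step is uncorrelated with the latest example, though not independent of it.

## V. When old examples help

We now prove Theorem 1(c). The student will apply a different learning rate along the directions of recent inputs. It gains whenever the teacher cannot bring the variance along those directions back to $v$.

### A. The corrected student

Under $\langle\cdot\rangle_r$, let $\zeta=y-rx-rF_r$ be the deviation of $y$ from its mean given $(\sigma,x)$. Its conditional variance is $v+v^2\partial_\omega^2\ln L_\sigma(v,rx)$, and $\langle\zeta^2\rangle_r=v-R$. We choose a weight $\theta(\sigma,x)\in\{0,1\}$ and a sign, and put $\gamma=\langle\theta\,(\zeta^2-v)\rangle_r$.

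1. If some $L_\sigma(v,\cdot)$ is not log-concave, let $\theta$ indicate that the conditional variance exceeds $v$, and take the sign $+$. Then $\gamma>0$.
2. Otherwise (8) fails, so $R>2D$. Take $\theta\equiv1$ and the sign $-$. Then $\gamma=-R$.

Fix a small $h>0$ and put $k=h^3$. At time $n=\lfloor\alpha N\rfloor$, let $n_1=n-\lfloor kN\rfloor$ and $n_0=n_1-\lfloor hN\rfloor$. Consider the windows $I_1=[n_0,n_1)$ and $I_2=[n_1,n)$. The student runs (7) and forms
$$A=\frac1N\sum_{\mu\in I_1}\theta_\mu\mathbf S^\mu\mathbf S^{\mu\top},\qquad\mathbf Y=\frac1N\sum_{\nu\in I_2}F_\nu\mathbf S^\nu,\qquad\mathbf Z=\pm A\mathbf Y,$$
where $\theta_\mu=\theta(\sigma^\mu,x^\mu)$. It predicts with $r\mathbf J^n+\varepsilon\mathbf Z$, or with $\mathbf J^n$ while $n_0<0$. The correction is never fed back into (7), so Proposition 3 still applies.

Below, $o(1)$ denotes a quantity that vanishes as $N\to\infty$ and then $\alpha\to\infty$. It may depend on the teacher and on $h$. All other constants depend only on $D$, $V$ and the channel. Since $r(\alpha)\to r$, we have $F_\mu=F_r(\sigma^\mu,x^\mu)+o(1)$ in every $L^p$, also conditionally on $\mathcal F^\mu$.

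### B. Preliminary estimates

Let $\bar A$ be the matrix $A$ with all weights equal to one, so that $0\preceq A\preceq\bar A$. The largest singular value of an $m\times N$ standard Gaussian matrix exceeds $\sqrt m+\sqrt N+t$ with probability at most $e^{-t^2/2}$ [17]. Hence, for every $p$,
$$\big\|\big(|\bar A|-(1+\sqrt h)^2\big)_+\big\|_p=o(1). \tag{13}$$

Define
$$\mathbf X^\mu=\mathbf B^\mu-r\mathbf J^\mu,\qquad\mathbf g^\mu=\mathbb E[F_\mu\mathbf S^\mu\mid\mathcal F^\mu],\qquad\boldsymbol\Xi^\mu=\frac1N(F_\mu\mathbf S^\mu-\mathbf g^\mu).$$
By (4), $|\mathbf g^\mu|\le C$, and the martingale difference $\boldsymbol\Xi^\mu$ has conditional covariance at most $CN^{-2}I$. Burkholder's inequality and (13) show that all moments of $|\mathbf Z|$ are bounded. From (1) and (9),
$$\mathbf X^{\mu+1}-\mathbf X^\mu=\boldsymbol\eta^\mu-r\boldsymbol\Xi^\mu+\frac1N\mathbf p^\mu,\qquad\|\mathbf p^\mu\|_4\le C+o(1). \tag{14}$$

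Suppose first that $\|\rho^n-r\|_4>h$. By Proposition 3 and (T2), $(r-\rho^n)_+=o(1)$ in $L^4$, and therefore $\mathbb E(\rho^n-r)_+\ge ch^4-o(1)$. The correction turns $\mathbf J^n$ through an angle of at most $C\varepsilon|\mathbf Z|$. Thus
$$e_G(\alpha)\le e_*-ch^4+C\varepsilon+o(1). \tag{15}$$

It remains to treat the case $\|\rho^n-r\|_4\le h$. Proposition 3 and (T2) then give
$$\|\rho^\mu-r\|_4\le Ch+o(1)\qquad(n_0\le\mu\le n). \tag{16}$$

Let $G(\sigma,x,y)$ be a fixed function of at most quadratic growth. Its mean given $\mathcal F^\mu$ is $O(1+|\mathbf B^\mu|^2)$ and is a smooth function of $(\rho^\mu,|\mathbf B^\mu|)$ near $(r,1)$. By (16), in $L^2$,
$$\mathbb E[G(\sigma^\mu,x^\mu,y^\mu)\mid\mathcal F^\mu]=\langle G\rangle_r+O(h)+o(1). \tag{17}$$

The vector $\mathbf g^\mu$ lies in the plane of $\mathbf J^\mu$ and $\mathbf X^\mu$. At $(\rho^\mu,|\mathbf B^\mu|)=(r,1)$ these two vectors are orthogonal, with squared lengths $1$ and $v$. Moreover $\langle F_rx\rangle_r=0$ and $\langle F_r(y-rx)\rangle_r=R/r$. The same smoothness argument gives, in $L^2$,
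$$\mathbf g^\mu=\frac R{rv}\mathbf X^\mu+O(h)+o(1). \tag{18}$$

### C. The first window

Write $\mathbf X=\mathbf X^{n_1}$. For $\mu\in I_1$, summing (14) gives
$$\mathbf S^\mu\cdot\mathbf X=\zeta_\mu+M_\mu+E_\mu,$$
where
$$\zeta_\mu=y^\mu-rx^\mu-rF_\mu,\qquad M_\mu=\sum_{\mu\le\nu<n_1}\mathbf S^\mu\cdot\boldsymbol\eta^\nu,$$
$$E_\mu=-r\sum_{\mu<\nu<n_1}\mathbf S^\mu\cdot\boldsymbol\Xi^\nu+\frac1N\sum_{\mu\le\nu<n_1}\mathbf S^\mu\cdot\mathbf p^\nu+O(N^{-1/2}).$$
Here we used $\mathbf S^\mu\cdot\boldsymbol\Xi^\mu=F_\mu+O(N^{-1/2})$ in $L^2$.

For a sequence $(q_\mu)$ define the seminorm $[q]$ by $[q]^2=N^{-1}\sum_{\mu\in I_1}\mathbb E\,\theta_\mu q_\mu^2$. The squared seminorm of $(\mathbf S^\mu\cdot\mathbf X)$ is $\mathbb E\,\mathbf X^\top A\mathbf X$.

The first sum in $E_\mu$ is a martingale with second moment $O(h)$, so its seminorm is $O(h)$. By Minkowski's inequality, the second has seminorm at most
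$$\frac1N\sum_{\nu\in I_1}\big(\mathbb E\,\mathbf p^{\nu\top}\bar A\,\mathbf p^\nu\big)^{1/2}=O(h)+o(1).$$
Thus $[E]=O(h)+o(1)$.

The variables $\theta_\mu$, $\zeta_\mu$ and $\mathbf S^\mu$ are $\mathcal G^\mu$-measurable. By (T1), $\zeta_\mu$ and the individual terms of $M_\mu$ are therefore mutually orthogonal for the weight $\theta_\mu$. Using (2), (13) and the fourth moment in (T1),
$$[M]^2\le\sum_{\nu\in I_1}\mathbb E\big[|\bar A|\,|\boldsymbol\eta^\nu|^2\big]\le2Dh(1+\sqrt h)^2+o(1). \tag{19}$$
Finally, (17) gives
$$[\zeta]^2=v\,\mathbb E\operatorname{tr}A/N+h\gamma+O(h^2)+o(1).$$

Both $[\zeta]$ and $[M]$ are $O(\sqrt h)+o(1)$. Collecting terms, $\mathbb E\,\mathbf X^\top A\mathbf X=O(h)+o(1)$, and
$$\Delta:=\mathbb E\big[\mathbf X^\top A\mathbf X-v\operatorname{tr}A/N\big]=h\gamma+[M]^2+O(h^{3/2})+o(1). \tag{20}$$
In case 1 we drop $[M]^2\ge0$. In case 2 we use (19) and $R>2D$. In both cases, for small $h$,
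$$\pm\Delta\ge ch-o(1). \tag{21}$$

### D. The second window

Let $\mathbf H$, $\boldsymbol\Xi$, $\mathbf P$ and $\bar{\mathbf g}$ be the sums over $I_2$ of $\boldsymbol\eta^\nu$, $\boldsymbol\Xi^\nu$, $\mathbf p^\nu/N$ and $\mathbf g^\nu/N$. Then
$$\mathbf X^n=\mathbf X+\mathbf H-r\boldsymbol\Xi+\mathbf P,\qquad\mathbf Y=\boldsymbol\Xi+\bar{\mathbf g}.$$
Up to $o(1)$, the vectors $\mathbf H$ and $\boldsymbol\Xi$ are $O(\sqrt k)$ in $L^2$, while $\mathbf P$ and $\bar{\mathbf g}$ are $O(k)$ in $L^4$.

Both $A$ and $\mathbf X$ are $\mathcal F^{n_1}$-measurable, so $\mathbb E\,\mathbf X^\top A\boldsymbol\Xi=0$. We also have $\mathbb E\,\boldsymbol\eta^{\mu\top}A\boldsymbol\Xi^\nu=0$ for all $\mu,\nu\in I_2$. To see this, condition on $\mathcal G^\mu$ if $\nu\le\mu$, and on $\mathcal F^\nu$ if $\nu>\mu$. Hence
$$\mathbb E\,\mathbf X^n\cdot A\mathbf Y=\mathbb E\,\mathbf X^\top A\bar{\mathbf g}-r\,\mathbb E\,\boldsymbol\Xi^\top A\boldsymbol\Xi+O(k^{3/2})+o(1). \tag{22}$$

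For $\nu\in I_2$ we have $\|\mathbf X^\nu-\mathbf X\|_2=O(\sqrt k)+o(1)$. Also $|A\mathbf X|^2\le|A|\,\mathbf X^\top A\mathbf X$, so $\|A\mathbf X\|_2=O(\sqrt h)+o(1)$. By (18),
$$\mathbb E\,\mathbf X^\top A\bar{\mathbf g}=\frac{kR}{rv}\,\mathbb E\,\mathbf X^\top A\mathbf X+O(kh^{3/2})+o(1).$$

In the second term of (22), only equal indices contribute. Given $\mathcal F^\nu$, the form $\mathbf S^{\nu\top}A\mathbf S^\nu$ has mean $\operatorname{tr}A$ and variance at most $2N|A|^2$. Since $\langle F_r^2\rangle_r=R/r^2$, equation (17) gives
$$\mathbb E\,\boldsymbol\Xi^\top A\boldsymbol\Xi=\frac{kR}{r^2}\,\mathbb E\operatorname{tr}A/N+O(kh^2)+o(1).$$
Substituting these into (22), and using $k=h^3$ and (21),
$$\mathbb E\,\mathbf X^n\cdot\mathbf Z=\pm\frac{kR}{rv}\Delta+O(kh^{3/2})+o(1)\ge ch^4-o(1) \tag{23}$$
once $h$ is small enough. We now fix such an $h$.

### E. The gain in generalization error

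Let $\phi(t)=\pi^{-1}\arcsin\sqrt t$ for $0\le t<1$, and $\phi(t)=1$ for $t\ge1$. The angle between $\mathbf B$ and any vector $\mathbf m$ is at most $\pi\phi(|\mathbf B-\mathbf m|^2/|\mathbf B|^2)$. The function $\phi$ is nondecreasing, and for $t\ge-v$,
$$\phi(v+t)\le e_*+\phi'(v)\,t+Ct^2.$$

By Proposition 3, $|\mathbf X^n|^2=|\mathbf B^n|^2-2r\rho^n+r^2\le v+o(1)$ in probability. Hence
$$\frac{|\mathbf B^n-r\mathbf J^n-\varepsilon\mathbf Z|^2}{|\mathbf B^n|^2}\le v-2\varepsilon\,\mathbf X^n\cdot\mathbf Z+\varepsilon^2|\mathbf Z|^2+o(1)$$
in probability. The error of a classifier is at most one, $\mathbf X^n$ is bounded in $L^4$, and $\mathbf Z$ is bounded in every $L^p$. We may therefore take expectations, and (23) gives
$$e_G(\alpha)\le e_*-c\,\varepsilon h^4+C\varepsilon^2+o(1). \tag{24}$$

For each $N$ and $\alpha$, one of (15) and (24) holds. Choose $\varepsilon$ to be a small multiple of $h^4$. Both bounds then lie below $e_*$ by a constant that does not depend on the teacher. Theorem 1(c) is proved. ∎

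## VI. Random and deterministic drift for the Boolean perceptron

*Proof of Corollary 2.* In each of these channels the label is correlated with the field, so $R(0)>0$. The step function and the Gaussian and logistic distribution functions are log-concave. For $\chi=0$, parts (a) and (b) of Theorem 1 apply when (8) holds, and part (c) applies when it fails. For $\chi>0$, the function $\ln L_+(v,\cdot)$ is bounded and not constant. It cannot be concave, so part (c) applies. ∎

For the noiseless perceptron, let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Equation (3) becomes
$$R(\rho)=(1-\rho^2)\,\mathbb E\,\psi\Big(\frac{\rho\,\xi}{\sqrt{1-\rho^2}}\Big),\qquad\psi(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}.$$
As $\rho\to1$, we have $R\sim\kappa(1-\rho^2)^{3/2}$, where $\kappa=(2\pi)^{-1/2}\int\psi\approx0.72$.

**Unbiased drift.** For $V=0$, the minimax error over all students is $e_*$ for every $D>0$. As $D\to0$ it satisfies
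$$e_*\sim\frac1\pi\Big(\frac{2D}\kappa\Big)^{1/3}\approx0.45\,D^{1/3}.$$
This is the value obtained in [7] for Hebbian students. Against the worst unbiased teacher, neither the exponent nor the constant can be improved by storing examples.

**Deterministic drift.** For $D=0$ and $V=\sqrt{2D'}$, the variational error is about $0.63\,D'^{1/4}$ at small $D'$ [7]. By Theorem 1(c), $e_*$ is not the minimax error at any speed. A student with memory improves on it even when the teacher knows how that student works.

**Independent random walk.** The lower bound needs a teacher that reacts. If the $\boldsymbol\eta^\mu$ are isotropic Gaussian vectors independent of the examples, then $[M]^2=O(h^2)$ in (20). The student of case 2 then beats $e_*$ as well.

## VII. Conclusions

The results hold for Gaussian inputs, in the thermodynamic limit, for the stationary error and for teachers satisfying (T1) and (T2).

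- **An online rule can be optimal among all algorithms.** For a log-concave channel and unbiased drift, a student that stores one vector guarantees the same stationary error as a student that stores everything. This remains true if the teacher also flees at a speed satisfying (8).

- **The criterion compares two variances.** A label removes variance $R(\rho_*)$ from the teacher's field, and the teacher can put back $2D$ per example. Memory helps whenever the first exceeds the second.

- **Flip noise makes memory useful at every drift level.** A surprising label can increase the posterior variance, and an unbiased step cannot reduce it again.

- **Open problems.** We have not found the minimax error in the region covered by Theorem 1(c). The theorem also leaves undecided the case where (8) holds and the smoothed channel is log-concave but the channel itself is not. Teachers whose random steps concentrate on a few directions, such as abrupt changes of rule, lie outside (T1).

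## References

1. O. Kinouchi and N. Caticha, J. Phys. A **25**, 6243 (1992); J. Phys. A **26**, 6161 (1993).
2. M. Opper, Phys. Rev. Lett. **77**, 4671 (1996).
3. M. Opper and D. Haussler, Phys. Rev. Lett. **66**, 2677 (1991).
4. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).
5. A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová, arXiv:1706.00705.
6. M. Biehl and H. Schwarze, Europhys. Lett. **20**, 733 (1992); J. Phys. A **26**, 2651 (1993).
7. R. Vicente, O. Kinouchi and N. Caticha, *Statistical mechanics of online learning of drifting concepts: a variational approach*, arXiv:cond-mat/9801297.
8. A. Kuh, T. Petsche and R. L. Rivest, *Incrementally learning time-varying half-planes*, NIPS (1991).
9. D. P. Helmbold and P. M. Long, Machine Learning **14**, 27 (1994); P. M. Long, Machine Learning **37**, 337 (1999).
10. K. Crammer, E. Even-Dar, Y. Mansour and J. Wortman Vaughan, COLT (2010); S. Hanneke, V. Kanade and L. Yang, arXiv:1505.05215; M. Ma, G. Cao, J. Diakonikolas and I. Diakonikolas, arXiv:2606.11149.
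11. V. Sharan, A. Sidford and G. Valiant, STOC (2019); OpenAI, *Memory and precision in noiseless Gaussian regression*, preprint (2026).
12. R. L. Smith and J. E. Miller, J. Roy. Statist. Soc. B **48**, 79 (1986).
13. G. Hargé, Probab. Theory Related Fields **130**, 415 (2004).
14. Y. Hariya, *A connection of the Brascamp–Lieb inequality with Skorokhod embedding*, Electron. Commun. Probab. **19** (2014); R. Eldan and J. Lehec, *Bounding the norm of a log-concave vector via thin-shell estimates*, in Geometric Aspects of Functional Analysis (2014).
15. C. Wang, J. Mattingly and Y. M. Lu, arXiv:1712.04332; G. Ben Arous, R. Gheissari and A. Jagannath, arXiv:2206.04030.
16. L. A. Caffarelli, Commun. Math. Phys. **214**, 547 (2000).
17. K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (2001), Theorem II.13.
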